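# A short proof of the LP bound hierarchy for channel allocation with common rate

Claude

*Autonomous unpublished manuscript*

**Keywords:** Integer programming; Linear programming relaxation; Radio resource allocation

## Abstract

Zhao and Yuan compared the linear programming (LP) bounds of six formulations of channel allocation with a common transmission rate. We give a short, self-contained proof of their full comparison. It assumes, as the result requires, that all formulations allow a user the same numbers of channels. One of the two equalities between bounds follows by wrapping intervals around a circle, and the other by minimizing a sum of squared channel loads. Strictness and incomparability follow from two instances with one user and at most three channels. The proof uses no duality, network flow or matching theorem, and no computation.

## 1. Introduction

In 4G and 5G systems, a base station may serve a user on several channels, provided that they all carry the same data rate. Choosing channels and rates to maximize the weighted total rate is called channel allocation with common rate (CACR). Zhao and Yuan (2024) gave four compact integer linear programming (ILP) models of CACR, named SEP, COMB, COMB′ and COMB+, and two models of exponential size, named CUT and COL. Their main result is the following ranking of the LP values:

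$$LP^{SEP}=LP^{COL}\le LP^{COMB+}\le LP^{COMB}=LP^{CUT}.$$

Each inequality is strict for some instance, and neither of COMB and COMB′ dominates the other.

This paper gives a simpler proof of all these statements. We require only that the models use the same limits on the number of channels per user. Without this, the first equality is false (Remark 1).

Three short arguments convert an LP solution of one model into an LP solution of another with the same value. An averaging argument starts from COL, a balancing argument leads from CUT to COMB, and a wrapping argument leads from SEP to COL. The whole proof is in Section 5. Sections 3 and 4 only recall the definitions.

## 2. Literature review

The only earlier proof of the hierarchy that we know of is that of Zhao and Yuan (2024, Section 6). To pass from CUT to COMB, they build a flow network, apply the max-flow min-cut theorem, and establish four structural claims about a minimum cut. To compare SEP with COL, they use Lagrangian duality and Dantzig–Wolfe reformulation, and prove integrality of the subproblem by an exchange argument with several cases. The gap between SEP and COMB+ is supported by numerical tests, and the incomparability of COMB and COMB′ is stated without instances. We replace all of these parts. We keep their map from COL to COMB and their summation argument from COMB to CUT.

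General theory offers another route. The equality of SEP and COL can be derived from the description of cardinality-constrained polytopes (see Grötschel, 2004) together with the convex hull of a union of polyhedra (Balas, 1998). The equality of COMB and CUT can be derived from the theorem of Hall (1935) or the supply–demand theorem of Gale (1957). That route leaves the work to the cited theorems. Our proof needs none of them.

The two devices that we use are classical. The circle construction is the systematic sampling of Madow (1949), known in scheduling as the wrap-around rule of McNaughton (1959). Balancing loads by minimizing a convex function was studied by Hajek (1990), and Gonczarowski and Tennenholtz (2016, Section 5.1) deduce a fractional Hall theorem from balanced loads. Our contribution is to apply these devices to CACR and to supply the separating instances.

## 3. Problem definition

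An instance has a finite set $\mathcal I$ of users, a set $\mathcal L$ of $L$ channels, and rates $v_1<\dots<v_R$. The channels on which user $i$ can receive rate $v_r$ form the set $\mathcal L_{ir}$, where

$$\mathcal L_{i1}\supseteq\mathcal L_{i2}\supseteq\dots\supseteq\mathcal L_{iR}.$$

Each user $i$ is to be given one rate index $r$ and a set $s\subseteq\mathcal L_{ir}$, such that the total rate $|s|v_r$ lies in the demand interval $[\underline d_i,\bar d_i]$. The sets of different users must be disjoint. User $i$ has weight $w_i$ and earns $u_{ir}=w_iv_r$ per channel, and the total utility is to be maximized.

We write the demand condition as $\underline n_{ir}\le |s|\le\bar n_{ir}$, with nonnegative integer limits. For $v_r>0$ these are

$$\underline n_{ir}=\lceil \underline d_i/v_r\rceil,\qquad \bar n_{ir}=\min\{L,\lfloor \bar d_i/v_r\rfloor\}.$$

For a zero rate, take the range $[0,L]$ if $\underline d_i=0$, and the empty range $[1,0]$ otherwise.

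We state every model directly as its LP relaxation. All variables are nonnegative, and the constraints imply that they are at most one. Unless a range is shown, sums and constraints run over all indices for which the variables are defined.

In the first model, $x_{ir}$ selects rate $r$ for user $i$, and $y_{ir\ell}$, defined for $\ell\in\mathcal L_{ir}$, assigns channel $\ell$ at that rate.

$$
\begin{aligned}
\text{(SEP)}\quad \max\ &\sum_{i,r,\ell}u_{ir}y_{ir\ell} &&\text{(1a)}\\
\text{s.t. }\ &\sum_r x_{ir}=1, &&\text{(1b)}\\
&y_{ir\ell}\le x_{ir}, &&\text{(1c)}\\
&\sum_{i,r}y_{ir\ell}\le1, &&\text{(1d)}\\
&\underline n_{ir}x_{ir}\le\sum_{\ell}y_{ir\ell}\le\bar n_{ir}x_{ir}. &&\text{(1e)}
\end{aligned}
$$

Because of (1c), capping $\bar n_{ir}$ at $L$ does not change this LP.

**Remark 1.** All models below use the same limits $\underline n_{ir}$ and $\bar n_{ir}$. This settles two details in the definitions of Zhao and Yuan. First, we read the floor in their lower limit as a ceiling. Second, their SEP lets a user with $\underline d_i=0$ receive no channel, whereas their other models start counting at one channel. Our proof covers both conventions: to forbid empty allocations, replace $\underline n_{ir}$ by $\max\{1,\underline n_{ir}\}$ everywhere.

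Consistency is necessary. Take two users of weights 1 and 2, two channels available to both, and the single rate 2. If SEP may leave a user empty and COL may not, their values are 8 and 6. □

## 4. ILP formulations

### 4.1. Alternative compact models

Here $x_{irn}$, defined for integers $\underline n_{ir}\le n\le\bar n_{ir}$, selects rate $r$ and $n$ channels for user $i$. Variable $y_{i\ell}$, defined for $\ell\in\mathcal L_{i1}$, assigns channel $\ell$ to the user. We abbreviate the number of channels requested at rate $r$ by

$$q_{ir}=\sum_n n\,x_{irn}.$$

$$
\begin{aligned}
\text{(COMB)}\quad \max\ &\sum_{i,r}u_{ir}q_{ir} &&\text{(2a)}\\
\text{s.t. }\ &\sum_{r,n}x_{irn}=1, &&\text{(2b)}\\
&\sum_i y_{i\ell}\le1, &&\text{(2c)}\\
&\sum_{h\ge r}q_{ih}\le\sum_{\ell\in\mathcal L_{ir}}y_{i\ell}. &&\text{(2d)}
\end{aligned}
$$

Model COMB′ has the following two constraints in place of (2d):

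$$
\begin{aligned}
&\sum_r q_{ir}\le\sum_{\ell}y_{i\ell}, &&\text{(3a)}\\
&y_{i\ell}\le\sum_{r:\,\ell\in\mathcal L_{ir}}\ \sum_n x_{irn}. &&\text{(3b)}
\end{aligned}
$$

Model COMB+ has all the constraints of COMB and COMB′.

### 4.2. Non-compact models

Model CUT has only the variables $x_{irn}$. It maximizes (2a) subject to (2b) and

$$\sum_{i\in m}\ \sum_{h\ge r_i}q_{ih}\le\Big|\bigcup_{i\in m}\mathcal L_{ir_i}\Big| \tag{4}$$

for every nonempty $m\subseteq\mathcal I$ and every choice of rate indices $(r_i)_{i\in m}$.

For the last model, call a set $s$ *valid* for $(i,r)$ if $s\subseteq\mathcal L_{ir}$ and $\underline n_{ir}\le|s|\le\bar n_{ir}$. There is one variable $z_{irs}$ for each valid set.

$$
\begin{aligned}
\text{(COL)}\quad \max\ &\sum_{i,r,s}u_{ir}|s|\,z_{irs} &&\text{(5a)}\\
\text{s.t. }\ &\sum_{r,s}z_{irs}=1, &&\text{(5b)}\\
&\sum_{i,r}\ \sum_{s\ni\ell}z_{irs}\le1. &&\text{(5c)}
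\end{aligned}
$$

Zhao and Yuan attach a single rate to each set. Columns with the same $i$ and $s$ differ only in utility, so keeping just the best of them gives the same LP value.

## 5. Analysis of LP relaxations

Let $LP^{M}$ be the optimal value of the relaxation of model $M$, or $-\infty$ if it is infeasible. We begin by averaging the columns of COL.

**Proposition 1.** $LP^{COL}\le LP^{SEP}$ and $LP^{COL}\le LP^{COMB+}$.

**Proof.** Given a feasible $z$, define

$$x_{ir}=\sum_s z_{irs},\qquad y_{ir\ell}=\sum_{s\ni\ell}z_{irs} \tag{6}$$

for SEP, and $x_{irn}=\sum_{|s|=n}z_{irs}$ and $y_{i\ell}=\sum_r y_{ir\ell}$ for COMB+. Then both objectives equal (5a), and both (1d) and (2c) become (5c).

Every other constraint is linear and concerns one user $i$. It holds when that user's part of $z$ is a unit vector, since the variables then describe an actual choice of one rate and one valid set. By (5b), the user's part of $z$ is a convex combination of unit vectors, so the constraint holds in general. □

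Next we compare COMB with CUT. One direction is a summation.

**Lemma 2.** $LP^{COMB}\le LP^{CUT}$.

**Proof.** Add (2d) over the pairs $(i,r_i)$ with $i\in m$. Only channels in $\bigcup_{i\in m}\mathcal L_{ir_i}$ occur on the right, and by (2c) each contributes at most one. This gives (4), with $x$ and the objective unchanged. □

For the other direction, we spread the requests over the channels as evenly as possible.

**Lemma 3.** $LP^{CUT}\le LP^{COMB}$.

**Proof.** Let $x$ be feasible for CUT. Every $T\subseteq\mathcal L$ satisfies

$$\sum_{(i,r):\ \mathcal L_{ir}\subseteq T}q_{ir}\le|T|. \tag{7}$$

Indeed, if the sum has any terms, apply (4) to the users occurring in it, each with its lowest rate occurring in it.

Taking $T=\emptyset$ shows that $q_{ir}=0$ whenever $\mathcal L_{ir}$ is empty. Hence each $q_{ir}$ can be split into nonnegative amounts $f_{ir\ell}$, $\ell\in\mathcal L_{ir}$. Call $p_\ell=\sum_{i,r}f_{ir\ell}$ the load of channel $\ell$. The possible splits form a compact set, so we may choose one that minimizes $\sum_\ell p_\ell^2$.

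Suppose that $T=\{\ell:p_\ell>1\}$ is nonempty. If $f_{ir\ell}>0$ for some $\ell\in T$, then $\mathcal L_{ir}\subseteq T$. Otherwise, moving a small amount $\varepsilon$ of it to a channel $k\in\mathcal L_{ir}\setminus T$ would change the sum of squares by $2\varepsilon(p_k-p_\ell+\varepsilon)<0$. So all load on $T$ comes from pairs counted in (7), and

$$|T|<\sum_{\ell\in T}p_\ell\le\sum_{(i,r):\ \mathcal L_{ir}\subseteq T}q_{ir}\le|T|,$$

a contradiction.

Thus all loads are at most one, and $y_{i\ell}=\sum_r f_{ir\ell}$ satisfies (2c). It also satisfies (2d), because for $h\ge r$ all of $q_{ih}$ is placed in $\mathcal L_{ih}\subseteq\mathcal L_{ir}$. Again $x$ and the objective are unchanged. □

We now turn to SEP, for which the map (6) can be reversed explicitly.

**Proposition 4.** $LP^{SEP}\le LP^{COL}$.

**Proof.** Let $(x,y)$ be feasible for SEP. It suffices to find $z\ge0$ satisfying (6), since (1a), (1b) and (1d) then become (5a), (5b) and (5c).

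Fix $i$ and $r$. If $x_{ir}=0$, then all $y_{ir\ell}$ vanish by (1c), and we set all $z_{irs}=0$. Otherwise take a circle of circumference $x_{ir}$. Lay half-open arcs of lengths $y_{ir\ell}$, $\ell\in\mathcal L_{ir}$, end to end along it, going around as often as needed.

By (1c), no arc covers a point twice. By (1e), the arcs together make between $\underline n_{ir}$ and $\bar n_{ir}$ turns. These limits are integers, so every point lies on between $\underline n_{ir}$ and $\bar n_{ir}$ arcs. Hence, for each point $t$, the set $s(t)$ of channels whose arcs contain $t$ is valid.

Let $z_{irs}$ be the total length of $\{t:s(t)=s\}$. These sets partition the circle, and those with $s\ni\ell$ partition the arc of $\ell$. Taking lengths gives (6). □

It remains to separate the bounds.

**Proposition 5.** There is a feasible instance with $LP^{COL}<LP^{COMB+}$ and $LP^{COMB'}<LP^{COMB}$, and another with $LP^{COMB}<LP^{COMB'}$.

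**Proof.** Take one user of weight one, $L\in\{2,3\}$ channels, rates $v_1=1$ and $v_2=4$, and demand interval $[1,4L]$. All channels support $v_1$, and only channel 1 supports $v_2$. We drop the user index. The variables $x_{rn}$ have $r\in\{1,2\}$ and $1\le n\le L$, and the objective is $q_1+4q_2$.

Besides $\sum_{r,n}x_{rn}=1$ and $y_\ell\le1$, both COMB and COMB′ require $q_1+q_2\le\sum_\ell y_\ell$. In addition, COMB requires $q_2\le y_1$, whereas COMB′ requires $y_\ell\le\sum_n x_{1n}$ for $\ell\ge2$. Substitution shows that the following solutions are feasible.

| $L$ | Model | Nonzero $x$ | $y$ | Value |
|---|---|---|---|---|
| 2 | COMB+ | $x_{11}=x_{22}=1/2$ | $(1,\,1/2)$ | $9/2$ |
| 2 | COMB | $x_{12}=x_{22}=1/2$ | $(1,\,1)$ | $5$ |
| 3 | COMB′ | $x_{11}=x_{23}=1/2$ | $(1,\,1/2,\,1/2)$ | $13/2$ |

Let $L=2$. No column has utility above 4, so $LP^{COL}\le4<LP^{COMB+}$. In COMB′ we have

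$$1+x_{12}+x_{22}=q_1+q_2\le y_1+y_2\le1+x_{11}+x_{12}.$$

Thus $x_{22}\le x_{11}$, which gives $x_{11}+8x_{22}\le\frac92(x_{11}+x_{22})$. The objective $x_{11}+2x_{12}+4x_{21}+8x_{22}$ is therefore at most $9/2$, and $LP^{COMB'}\le9/2<LP^{COMB}$.

Let $L=3$. In COMB the objective is $(q_1+q_2)+3q_2\le3+3$, so $LP^{COMB}\le6<LP^{COMB'}$. □

Together these results give the hierarchy, including Propositions 4, 10 and 12 and Corollary 7 of Zhao and Yuan (2024).

**Theorem 6.** For every CACR instance, with the same limits $\underline n_{ir},\bar n_{ir}$ in all models,

$$LP^{SEP}=LP^{COL}\le LP^{COMB+}\le LP^{COMB}=LP^{CUT}\quad\text{and}\quad LP^{COMB+}\le LP^{COMB'}.$$

Each of the three inequalities is strict for some feasible instance. Each of $LP^{COMB}$ and $LP^{COMB'}$ is strictly smaller than the other for some feasible instance.

**Proof.** Propositions 1 and 4 give the first equality and the first inequality. Lemmas 2 and 3 give the second equality. The other two inequalities hold because COMB+ contains the constraints of both COMB and COMB′. The remaining claims then follow from Proposition 5. □

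## 6. Conclusions

Once the models use the same limits on the number of channels, the LP hierarchy for CACR follows from averaging, balancing and wrapping, together with two small instances. The arguments work on all feasible solutions, not only optimal ones. They show that the LP polytope of CUT is the projection of that of COMB onto the $x$-variables, and that the LP polytope of SEP is the image of that of COL under (6).
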